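\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cG}{\mathcal G}
\newcommand{\bA}{\mathbf A}
\newcommand{\bB}{\mathbf B}
\newcommand{\bE}{\mathbf E}
\newcommand{\bI}{\mathbf I}
\newcommand{\bJ}{\mathbf J}
\newcommand{\bK}{\mathbf K}
\newcommand{\bL}{\mathbf L}
\newcommand{\bM}{\mathbf M}
\newcommand{\bP}{\mathbf P}
\newcommand{\bR}{\mathbf R}
\newcommand{\bS}{\mathbf S}
\newcommand{\bW}{\mathbf W}
\newcommand{\one}{\mathbf 1}
\newcommand{\reals}{\mathbb R}
\DeclareMathOperator{\arccosh}{arccosh}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\diag}{diag}

\title{Sharp Diameter--Gap Relations for Mixing Matrices\\ and Bipartite Ramanujan Graphs}
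\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guarantees in distributed optimization are stated either through the diameter $D$ of an undirected $n$-node network or through the inverse spectral gap $\tau$ of a mixing matrix on it. You and Pu compare the two through the inequality $\tau\ge(D-1)/\log n$, and leave open which triples $(n,D,\tau)$ occur. For $1<\tau\le n^2/5$, we give an explicit formula for the largest possible diameter. Its additive error is $O(\log 2\tau)$ for mixing matrices and $O(1)$ for positive semidefinite mixing matrices. This determines the smallest inverse gap up to a factor $1+o(1)$ as $n\to\infty$, for all diameters. It is asymptotic to $2D^2/\log^2(n/D)$ when $\log n\ll D\ll n$, and is described by finite sums of arctangents when $D$ is proportional to $n$. The proof reduces the problem to packing intervals on the real line. We then turn to unweighted graphs of constant degree. For every $d\ge3$, we prove that infinitely many bipartite $d$-regular Ramanujan graphs have diameter $2\log_{d-1}n-O(1)$. The diameter bound of Lubotzky, Phillips, and Sarnak is therefore sharp up to an additive constant. To our knowledge, the best earlier examples had $4/3$ in place of $2$.
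\end{abstract}

\section{Introduction}

Suppose that $n$ agents sit at the nodes of a connected undirected graph $\cG$ and minimize an average of local objectives by exchanging messages with their neighbors. Two numbers are commonly used to measure how much the network slows them down. Gossip methods apply a mixing matrix $\bW$ repeatedly, and their guarantees involve its inverse spectral gap $\tau_\bW$ \cite{scaman,yuan}. Methods that route information along short paths have guarantees involving the diameter $D_\cG$ \cite{lu,youpu}. For instance, the Tree-RGT method of You and Pu \cite{youpu} reaches the rate of centralized stochastic gradient descent after $O(nD_\cG^2)$ iterations.

Comparing these guarantees requires knowing how the two numbers constrain each other. You and Pu use the classical inequality
\begin{equation}\label{eq:old}
\tau_\bW\ge\frac{D_\cG-1}{\log n}.
\end{equation}
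They show that it has the right order on constant-degree expanders, and make no claim of sharpness for other values of $(n,D_\cG)$ \cite[Section~2.2]{youpu}. They then propose a minimax problem over the class
\[
\mathsf P_{n,D,\tau}:=\{(\cG,\bW):\ \cG\text{ has $n$ nodes},\ D_\cG=D,\ \bW\text{ is a mixing matrix on }\cG,\ \tau_\bW\le\tau\},
\]
and point out that \eqref{eq:old} does not tell when this class is nonempty \cite[Section~3.2]{youpu}. Adding laziness makes $\tau_\bW$ arbitrarily large, so the issue is the threshold
\[
\tau^\star(n,D):=\inf\{\tau:\ \mathsf P_{n,D,\tau}\ne\emptyset\}.
\]
This paper studies the following question:
\begin{center}
\emph{How fast can a network of prescribed size and diameter mix?}
\end{center}

Our answer has three parts. We reduce the choice of a graph and its weights to a packing problem for intervals on the real line. We solve that problem up to a bounded number of intervals, which leads to the asymptotic value of $\tau^\star(n,D)$ for all $D$. Finally, we show that at diameter about $2\log_{d-1}n$, the simple random walk on a $d$-regular graph can approach this value.

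\subsection{Related Work}

\textbf{Spectral bounds on the diameter.}
Bounds of this kind go back to Alon and Milman \cite{alonmilman} and Chung \cite{chung}. Chebyshev polynomials give
\begin{equation}\label{eq:cfm}
D_\cG\le1+\frac{\arccosh(n-1)}{\arccosh(1/\lambda_\bW)},\qquad \lambda_\bW=1-\frac1{\tau_\bW};
\end{equation}
see Chung, Faber, and Manteuffel \cite{cfm} and van Dam and Haemers \cite{vdh}. There are also versions for the distance between two sets \cite{vdh,cgy}. Applied to the two end segments of a diametral path, they already give the leading term of our lower bound on $\tau^\star$ when $D=o(n)$. What we add is the bound with bounded additive error, the sharp constant for $D=\Theta(n)$, and the matching networks. In optimization, Yuan et al.\ \cite{yuan} construct ring lattices with $D=\Theta(\sqrt\tau)$ for prescribed $n$, and Yarmoshik and Klimenko \cite{yk} use the logarithmic diameter of expanders to prove communication lower bounds.

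\textbf{Extremal chains.}
The fastest mixing matrix on a path has $\lambda_\bW=\cos(\pi/n)$ \cite{bdsx}, which settles the case $D=n-1$. Collapsing a graph to its distance layers is a standard device. It is used for algebraic connectivity at a given diameter in \cite{wkv} and for metric graphs in \cite{kkmm}. Our reduction combines it with the sign-alternation argument of Forsythe and Straus \cite{fs} and a discrete form of the Pr\"ufer angle from Sturm--Liouville theory. When consecutive intervals of a packing touch, our weights are those of the birth-and-death chains of Fill and Kahn \cite{fk}.

\textbf{Diameters of Ramanujan graphs.}
Lubotzky, Phillips, and Sarnak \cite{lps} proved that a $d$-regular Ramanujan graph has diameter at most $2\log_{d-1}n+O(1)$. Almost all distances in such a graph are $(1+o(1))\log_{d-1}n$ \cite{lp,sardari}. The largest diameters we know of are those of Sardari \cite{sardari}, who proves a lower bound of $(4/3-o(1))\log_{d-1}n$ for certain arithmetic families. Our construction relies on the interlacing theorem and the convolution inequality of Marcus, Spielman, and Srivastava \cite{mss4,mssfree}. Attaching trees to an expander at well-separated places, which we do in Theorem~\ref{thm:twosided}, is an idea from \cite{ags,alon}.

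\subsection{Main Contributions}

\begin{itemize}
\item \textbf{The largest diameter at a given gap.}
For $1<\tau\le n^2/5$, we locate the largest $D$ with $\mathsf P_{n,D,\tau}\neq\emptyset$ to within $O(\log2\tau)$. For positive semidefinite mixing matrices the error is a universal constant (Corollary~\ref{cor:class}). The upper bound also covers negative and nonsymmetric weights on undirected graphs.

\item \textbf{The smallest inverse gap at a given diameter.}
We find $\tau^\star(n,D)$ up to a factor $1+o(1)$ as $n\to\infty$ (Corollary~\ref{cor:regimes} and Table~\ref{tab}). In particular, \eqref{eq:old}, combined with $\tau_\bW\ge1$, has the right order exactly when $D=O(\log n)$.

\item \textbf{Extremal graphs of constant degree.}
For every $d\ge3$ and infinitely many $n$, there is a bipartite $d$-regular Ramanujan graph of diameter greater than $2\log_{d-1}(n/6)$ (Theorem~\ref{thm:ram}). There are also nonbipartite $d$-regular graphs whose simple random walks asymptotically attain $\tau^\star$ (Theorem~\ref{thm:twosided}).
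\end{itemize}

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{lccc}
\toprule
& $D\sim c\log n$ & $\log n\ll D\ll n$ & $D\sim\delta n$\\
\midrule
Lower bound \eqref{eq:old}, used in \cite{youpu} & $c$ & $D/\log n$ & $\delta n/\log n$\\
Lower bound \eqref{eq:cfm} \cite{cfm,vdh} & $(1-\sech(1/c))^{-1}$ & $2D^2/\log^2n$ & $2\delta^2n^2/\log^2n$\\
Lower bound from sets \cite{vdh,cgy} & $(1-\sech(1/c))^{-1}$ & $2D^2/\log^2(n/D)$ & $\Omega(n^2)$\\
\midrule
\textbf{Asymptotic value (this paper)} & $(1-\sech(1/c))^{-1}$ & $2D^2/\log^2(n/D)$ & $2n^2/V_\delta^2$\\
\bottomrule
\end{tabular}
\caption{Leading terms of lower bounds on $\tau^\star(n,D)$, and its asymptotic value, as $n\to\infty$. The constant $V_\delta$ is defined in Corollary~\ref{cor:regimes}.}
\label{tab}
\end{table}

\subsection{Notation and Assumptions}

\textbf{Graphs and matrices.}
Communication graphs are finite, simple, connected, and undirected. A real matrix is \emph{compatible} with $\cG$ if its off-diagonal entries vanish outside the edges. Following \cite{youpu}, a \emph{mixing matrix on $\cG$} is a compatible, symmetric, nonnegative matrix with unit row sums that is positive on every edge. We put $\bJ=\one\one^\top/n$, $\lambda_\bW=\|\bW-\bJ\|_2$, and $\tau_\bW=(1-\lambda_\bW)^{-1}$. The subclass of $\mathsf P_{n,D,\tau}$ with $\bW\succeq0$ is $\mathsf P^+_{n,D,\tau}$. A connected $d$-regular graph is \emph{Ramanujan} if every adjacency eigenvalue other than $\pm d$ has modulus at most $2\sqrt{d-1}$.

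\textbf{Spectral parameters.}
To $\lambda\in(0,1)$ we associate
\[
\phi:=\arccos\lambda,\qquad \theta:=\arccosh(1/\lambda),\qquad t:=\tan(\phi/2).
\]
They satisfy $t\le\min\{1,\phi\}$, $\ \phi\le\theta\le\sinh\theta=\tan\phi$, and $e^{2\theta}=(1+\sin\phi)/(1-\sin\phi)$. Logarithms without a base are natural. The letter $C$ denotes a positive universal constant that may change between occurrences.

\subsection{Organization of the Paper}

Section~\ref{sec:main} states the diameter--gap relation and its consequences. Section~\ref{sec:regular} treats regular graphs. Section~\ref{sec:analysis} develops the packing argument, and Section~\ref{sec:conclusion} lists what remains open. The appendices contain the proofs.

\section{The Largest Diameter at a Given Spectral Gap}\label{sec:main}

\subsection{The Extremal Function}

The extremal networks are chains of layers that are thin at both ends and thick in the middle. The function below records the best way to divide a chain among layers of sizes $1,2,3,\ldots$. For $\kappa\in(0,1/3]$, put $s_0=\infty$ and, for $j\ge1$,
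\[
s_j:=\sqrt{\frac{\max\{0,\,1-(2j+1)\kappa\}}{j(j+1)}},\qquad
\ell_j:=2\arctan(js_{j-1})-2\arctan(js_j).
\]
Only finitely many $\ell_j$ are nonzero. Define the length and the volume
\[
\ell(\kappa):=\sum_{j\ge1}\ell_j,\qquad V(\kappa):=\sum_{j\ge1}j\,\ell_j .
\]
By Lemma~\ref{lem:profile}, $V$ is a decreasing bijection from $(0,1/3]$ onto $[\pi,\infty)$. We may therefore define $\Lambda$ by
\[
\Lambda(V(\kappa)):=\ell(\kappa).
\]
It satisfies $\Lambda(\pi)=\pi$ and $\Lambda(V)=\log V+O(1)$. For $n\ge3$ and $0<\lambda\le\cos(\pi/n)$, set
\[
\Psi(n,\lambda):=\frac{\Lambda(n\phi)}{\theta}=\frac{\Lambda(n\arccos\lambda)}{\arccosh(1/\lambda)} .
\]

\subsection{Matching Bounds}

\begin{theorem}[Diameter bound]\label{thm:upper}
Let $\cG$ have $n\ge3$ nodes. Let $\bW$ be a real matrix compatible with $\cG$, with unit row and column sums and $\lambda_\bW<1$. Then
\begin{equation}\label{eq:explicit}
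D_\cG+1\le\sqrt{\frac{\tau_\bW}2}\left[\log\Bigl(1+n\sqrt{2/\tau_\bW}\Bigr)+2.6\right].
\end{equation}
If $0<\lambda\le\cos(\pi/n)$ and $\lambda_\bW\le\lambda$, then also
\[
D_\cG+1\le\frac{\Lambda(n\phi)}{\phi}\qquad\text{and}\qquad D_\cG\le\Psi(n,\lambda)+10 .
\]
\end{theorem}
\begin{proof}See Appendix~\ref{pf:main}.\end{proof}

The inequality $D_\cG+1\le\Lambda(n\phi)/\phi$ is an equality for the fastest mixing path. The next theorem shows that the last bound is sharp, up to an additive constant, throughout its range.

\begin{theorem}[Extremal networks]\label{thm:lower}
There is a universal constant $C$ with the following property. Let $n\ge3$ and $0<\lambda\le\cos(\pi/n)$, and let $D\ge1$ be an integer.
\begin{enumerate}
\item[(i)] If $D\le\Psi(n,\lambda)-C$, then some $n$-node graph of diameter $D$ has positive edge weights whose Laplacian $\bL$ has all its nonzero eigenvalues in $[1-\lambda,1+\lambda]$.
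\item[(ii)] If $D\le\Psi(n,\lambda)-C\log(2+\min\{1/\phi,n\phi\})$, then the graph and weights can be chosen so that, in addition, $\bI-\bL$ is a mixing matrix.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{pf:main}.\end{proof}

\subsection{Consequences for Graph--Matrix Pair Classes}

\begin{corollary}[Nonempty pair classes]\label{cor:class}
Let $n\ge3$, $D\ge1$, and $1<\tau\le n^2/5$.
\begin{enumerate}
\item[(i)] Put $\lambda=1-1/\tau$. Then $\mathsf P_{n,D,\tau}$ is empty if $D>\Psi(n,\lambda)+10$, and nonempty if $D\le\Psi(n,\lambda)-C\log2\tau$.
\item[(ii)] Put $\lambda=(\tau-1)/(\tau+1)$. Then $\mathsf P^+_{n,D,\tau}$ is empty if $D>\Psi(n,\lambda)+10$, and nonempty if $D\le\Psi(n,\lambda)-C$.
\end{enumerate}
\end{corollary}
\begin{proof}See Appendix~\ref{pf:class}.\end{proof}

Since $\Lambda(n\phi)=\log(n\phi)+O(1)$, the Chebyshev bound \eqref{eq:cfm} is sharp up to an additive constant when $\tau$ is bounded. For large $\tau\le n^2/5$, it exceeds the largest possible diameter by $\Theta(\sqrt\tau\log\tau)$.

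\begin{corollary}[The smallest inverse gap]\label{cor:regimes}
Let $n\to\infty$ and $1\le D=D(n)\le n-1$.
\begin{enumerate}
\item[(a)] If $D/\log n\to c\in[0,\infty)$, then $\tau^\star(n,D)\to(1-\sech(1/c))^{-1}$, read as $1$ when $c=0$.
\item[(b)] If $D/\log n\to\infty$ and $D/n\to0$, then $\tau^\star(n,D)\sim2D^2/\log^2(n/D)$.
\item[(c)] If $D/n\to\delta\in(0,1]$, then $\tau^\star(n,D)\sim2n^2/V_\delta^2$, where $V_\delta\ge\pi$ is the unique solution of $\Lambda(V)=\delta V$.
\end{enumerate}
Consequently, $\tau^\star(n,D)=\Theta\bigl(1+D^2/\log^2(2n/D)\bigr)$ uniformly over $1\le D<n$.
\end{corollary}
\begin{proof}See Appendix~\ref{pf:regimes}.\end{proof}

For example, $\kappa=1/5$ gives $\ell\approx3.76$ and $V\approx5.22$. At diameter about $0.72n$, the smallest inverse gap is thus about $0.073n^2$.

\begin{remark}[Tree routing in spectral terms]
Let $1\ll\tau\ll n^2$. By Corollary~\ref{cor:class}, the largest value of the Tree-RGT transient term $nD_\cG^2$ over $n$-node pairs with $\tau_\bW\le\tau$ is
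\[
\bigl(\tfrac12+o(1)\bigr)\,n\tau\log^2(n/\sqrt\tau),
\]
whereas \eqref{eq:old} gives only $O(n\tau^2\log^2n)$. Table~2 of \cite{youpu} lists $n\tau_\bW\log n$ for two accelerated gossip methods and finds that $nD_\cG^2$ is of no larger order on three graph families. That comparison does not extend to all pairs: for fixed $\eta>0$ and $\tau\le n^{2-\eta}$, it fails on our networks by a factor of order $\log n$. This remark compares reported bounds, not actual running times.
\end{remark}

\section{Tightness on Constant-Degree Graphs}\label{sec:regular}

The networks of Theorem~\ref{thm:lower} use tuned weights and can have large degrees. We now consider regular graphs with uniform weights. At the Ramanujan value $\lambda=2\sqrt{d-1}/d$ we have $\theta=\frac12\log(d-1)$, so $\Psi(n,\lambda)=2\log_{d-1}n+O(1)$. The extremal layers then grow by a factor $d-1$ per step, as the levels of a tree do. This suggests gluing trees along their leaves.

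\begin{theorem}[Ramanujan graphs of nearly maximal diameter]\label{thm:ram}
For all integers $d\ge3$ and $h\ge1$, there is a simple bipartite $d$-regular Ramanujan graph $\cG$ with
\[
n=\frac{2d\,\bigl((d-1)^h-1\bigr)}{d-2}\ \text{ nodes}\qquad\text{and}\qquad D_\cG\ge2h>2\log_{d-1}(n/6).
\]
\end{theorem}
\begin{proof}See Appendix~\ref{pf:ram}.\end{proof}

Hence the factor $2$ in the diameter bound of \cite{lps} cannot be lowered, for any degree. The simple random walk on a bipartite graph has $\lambda_\bW=1$, however. To control the two-sided gap, we use a second construction and accept an arbitrarily small spectral loss.

\begin{theorem}[Asymptotically optimal simple random walks]\label{thm:twosided}
Let $d\ge3$ and $\varepsilon>0$. There are a constant $C_{d,\varepsilon}$ and arbitrarily large $d$-regular graphs $\cG$ whose adjacency matrices $\bA$ satisfy
\[
\lambda_{\bA/d}\le\frac{2\sqrt{d-1}}d+\varepsilon,\qquad D_\cG\ge2\log_{d-1}n-C_{d,\varepsilon}.
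\]
Consequently, some sequence of $d$-regular graphs has $D_\cG\sim2\log_{d-1}n$ and $\tau_{\bA/d}/\tau^\star(n,D_\cG)\to1$.
\end{theorem}
\begin{proof}See Appendix~\ref{pf:twosided}.\end{proof}

\section{Interval-Packing Analysis}\label{sec:analysis}

\subsection{From Networks to Packings and Back}

Fix $\lambda\in(0,1)$. For a positive integer $m$, let $h_m(y):=m/(1+m^2y^2)$. The \emph{angle} of an interval $(a,b)$ with \emph{mass} $m$ is
\[
\int_a^bh_m(y)\,dy=\arctan(mb)-\arctan(ma).
\]
A \emph{packing} is a sequence of intervals $(a_k,b_k)$ with positive integer masses $m_k$, for $0\le k\le D$, such that
\[
-\infty\le a_0<b_0\le a_1<b_1\le\cdots\le a_D<b_D\le\infty
\]
and every angle equals $\phi$. Its \emph{conductances} are defined by $c_0=c_{D+1}=0$ and
\begin{equation}\label{eq:cond}
\frac1{c_k}:=\frac1{m_{k-1}}+\frac1{m_k}+\frac{a_k-b_{k-1}}t,\qquad1\le k\le D .
\end{equation}
The packing is \emph{stochastic} if $c_k+c_{k+1}\le m_k$ for every $k$. Intervals will correspond to distance layers, and masses to layer sizes.

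\begin{lemma}[Networks give packings]\label{lem:necessary}
Let $\cG$ have $n$ nodes and diameter $D\ge1$. Suppose that a real matrix $\bW$ compatible with $\cG$ has unit row and column sums and $\lambda_\bW\le\lambda$. Then there is a packing with $D+1$ intervals and total mass $n$.
\end{lemma}

\begin{lemma}[Packings give networks]\label{lem:sufficient}
Suppose that a packing has $D+1\ge3$ intervals and total mass $n$. Then some $n$-node graph of diameter $D$ has positive edge weights whose Laplacian $\bL$ has all its nonzero eigenvalues in $[1-\lambda,1+\lambda]$. If the packing is stochastic, then $\bI-\bL$ is a mixing matrix.
\end{lemma}
\begin{proof}See Appendix~\ref{pf:reduction} for both lemmas.\end{proof}

\begin{remark}[Trimming and padding]\label{rem:pad}
The \emph{central interval} of mass $m$ is $(-t/m,t/m)$, and its angle is $\phi$. If it occurs in a packing, then $m$ cancels in \eqref{eq:cond}. Replacing it by a central interval of larger mass therefore changes no conductance. Deleting the first or last interval leaves the conductances between the other intervals unchanged. Both operations preserve stochasticity.
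\end{remark}

\subsection{The Optimal Profile and Its Rounding}

We want many intervals and little mass. If each unit of mass costs $\kappa$, the best mass to use near a point $y$ maximizes $(1-\kappa j)h_j(y)$ over $j$. For $\kappa\in(0,1/3]$, define
\[
\rho(y):=\min\{j\ge1:\ |y|\ge s_j\},\qquad h_\rho(y):=h_{\rho(y)}(y),\qquad g_\kappa:=(1-\kappa\rho)h_\rho .
\]
The function $\rho$ is nonincreasing in $|y|$ and equals $j$ for $s_j\le|y|<s_{j-1}$. Hence
\begin{equation}\label{eq:dual}
\ell(\kappa)=\int_\reals h_\rho,\qquad V(\kappa)=\int_\reals\rho h_\rho,\qquad\ell(\kappa)=\int_\reals g_\kappa+\kappa V(\kappa).
\end{equation}

\begin{lemma}[Properties of the profile]\label{lem:profile}
Let $\kappa\in(0,1/3]$ and $y\in\reals$.
\begin{enumerate}
\item[(i)] $g_\kappa(y)=\max_{j\ge1}(1-\kappa j)h_j(y)>0$.
\item[(ii)] $\frac1{3(\kappa+|y|)}\le\rho(y)\le\min\{\frac1\kappa,1+\frac1{|y|}\}$ and $\rho(y)h_\rho(y)\ge\frac1{10(\kappa+|y|)^2}$. Moreover, $\frac15\le\kappa V(\kappa)\le\pi$.
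\item[(iii)] $g_\kappa(y)\le\frac1{2(\kappa+|y|)}$ and $\int_{|y|\ge1}g_\kappa\le\frac\pi2$. If $0<|y|\le1$, then $g_\kappa(y)\ge\frac1{2|y|}-\frac12-\frac\kappa{2y^2}$.
\item[(iv)] $V$ is a continuous decreasing bijection from $(0,1/3]$ onto $[\pi,\infty)$. We have $\Lambda(V)=\log V+O(1)$, and $\Lambda(V)/V$ decreases continuously and strictly from $1$ to $0$.
\end{enumerate}
\end{lemma}
\begin{proof}See Appendix~\ref{pf:profile}.\end{proof}

Part (i) bounds the number of intervals in any packing.

\begin{lemma}[Packing bound]\label{lem:count}
Every packing with $N$ intervals and total mass $n$ satisfies $N\phi\le\log(1+n\phi)+2.6$. If $n\phi\ge\pi$, then also $N\phi\le\Lambda(n\phi)$ and $N\le\Psi(n,\lambda)+11$.
\end{lemma}
\begin{proof}See Appendix~\ref{pf:count}.\end{proof}

For the converse, we round $\rho$ to a mass that is constant on each interval. Near $0$ and near $\pm\infty$ we follow $\rho$ greedily. In between, the errors of greedy rounding would accumulate, so we use masses that grow by a factor $e^{2\theta}$ per step.

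\begin{lemma}[Nearly optimal packings]\label{lem:build}
Let $n\phi\ge\pi$. There is a packing that contains a central interval, has total mass at most $n$, and has at least $\Psi(n,\lambda)-C$ intervals. There is also a stochastic packing with the first two properties and at least $\Psi(n,\lambda)-C\log(2+\min\{1/\phi,n\phi\})$ intervals.
\end{lemma}
\begin{proof}See Appendix~\ref{pf:build}.\end{proof}

\section{Conclusion}\label{sec:conclusion}

We determined asymptotically the smallest inverse spectral gap of an undirected network with prescribed size and diameter. This shows how far the diameter--gap inequality in \cite{youpu} can be improved, and it locates the boundary of the nonempty pair classes introduced there. The shape of the extremal networks also led to bipartite Ramanujan graphs whose diameter is maximal up to an additive constant.

Three questions are not settled here. We have not proved that the logarithmic loss in Theorem~\ref{thm:lower}(ii) is necessary. Our nonbipartite regular graphs are only nearly Ramanujan. Finally, our results say which pair classes exist, and do not give the minimax optimization complexity over them.

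\appendix

\section{Proofs for Section~\ref{sec:main}}

\subsection{Proofs of Theorems~\ref{thm:upper} and~\ref{thm:lower}}\label{pf:main}

Theorem~\ref{thm:upper} follows from Lemmas~\ref{lem:necessary} and~\ref{lem:count} with $N=D_\cG+1$. For \eqref{eq:explicit}, apply them with $\phi=\sqrt{2/\tau_\bW}<\pi/2$. This is allowed because $\cos\phi\ge1-\phi^2/2=\lambda_\bW$.

In Theorem~\ref{thm:lower}, the case $D=1$ is covered by $\bL=\bI-\bJ$. For $D\ge2$, enlarge $C$ so that the relevant packing from Lemma~\ref{lem:build} has at least $D+1$ intervals. By Remark~\ref{rem:pad}, we can trim it to $D+1$ intervals, keeping the central one, and then raise its total mass to $n$. Lemma~\ref{lem:sufficient} gives the network. \qed

\subsection{Proof of Corollary~\ref{cor:class}}\label{pf:class}

In both parts, $0<\lambda\le1-5/n^2\le\cos(\pi/n)$. Part (i) follows from Theorems~\ref{thm:upper} and~\ref{thm:lower}(ii), since $1/\phi\le\sqrt\tau$.

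For (ii), let $(\cG,\bW)\in\mathsf P^+_{n,D,\tau}$. On $\one^\perp$, the spectrum of $(1+\lambda)(\bI-\bW)$ lies in $[(1+\lambda)/\tau,1+\lambda]=[1-\lambda,1+\lambda]$. Thus Theorem~\ref{thm:upper} applies to $\bI-(1+\lambda)(\bI-\bW)$. Conversely, take $\bL$ from Theorem~\ref{thm:lower}(i). The matrix $\bI-\bL/(1+\lambda)$ is positive semidefinite, so its diagonal is nonnegative. It is therefore a mixing matrix, and its inverse gap is at most $(1+\lambda)/(1-\lambda)=\tau$. \qed

\subsection{Proof of Corollary~\ref{cor:regimes}}\label{pf:regimes}

Consider a sequence $\phi=\phi(n)\ge\pi/n$ that is either constant or tends to $0$. Write $\Psi=\Psi(n,\cos\phi)$. In the first case $\Psi\sim(\log n)/\theta$. In the second, $\Psi\ge\pi/\theta\sim\pi/\phi$, since $h_\rho\ge h_1$ by Lemma~\ref{lem:profile}(i). Either way, the error terms in Theorems~\ref{thm:upper} and~\ref{thm:lower}(ii) are $o(\Psi)$. Hence, for large $n$,
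\[
\tau^\star\le\frac1{1-\cos\phi}\ \text{ if }\limsup\frac D\Psi<1,
\qquad
\tau^\star\ge\frac1{1-\cos\phi}\ \text{ if }\liminf\frac D\Psi>1 .
\]

For (a), take $\phi$ constant. Then $D/\Psi\to c\theta$ and $\cos\phi=\sech\theta$. Let $\theta$ approach $1/c$ from either side, or let $\theta\to\infty$ if $c=0$.

For (b), take $\phi=b\log(n/D)/D$ with $b>0$ fixed. Then $\phi\to0$ and $\Lambda(n\phi)\sim\log(n/D)$, so $D/\Psi\to b$. Let $b$ approach $1$ from either side.

For (c), take $\phi=V/n$ with $V\ge\pi$ fixed. Then $D/\Psi\to\delta V/\Lambda(V)$. By Lemma~\ref{lem:profile}(iv), this proves the lower bound on $\tau^\star$, and also the upper bound when $\delta<1$. For $\delta=1$ we have $V_\delta=\pi$. Let $n'\in\{n,n+1\}$ be odd, put $\phi=\pi/n'$, and cut $\reals$ into $n'$ intervals of mass $1$ and angle $\phi$. The middle interval is central and the conductances equal $1/2$, so this packing is stochastic. Remark~\ref{rem:pad} and Lemma~\ref{lem:sufficient} give $\tau^\star\le(1-\cos(\pi/n'))^{-1}\sim2n^2/\pi^2$.

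Finally, every sequence with $n\to\infty$ has a subsequence of type (a), (b), or (c). Along it, the ratio of $\tau^\star$ to $1+D^2/\log^2(2n/D)$ has a positive finite limit. This proves the uniform estimate. \qed

\section{Proofs for Section~\ref{sec:regular}}

Put $q=d-1$. Let $\mathcal T$ be the rooted tree of depth $h$ in which the root has $d$ children and every other internal node has $q$ children. Measure height from the leaves. There are $N:=dq^{h-1}$ leaves. The number of nodes at height $j$ is $N_j=Nq^{-j}$ for $j<h$, and $N_h=1$. We use the standard fact that a finite forest of maximum degree at most $d$ has adjacency norm less than $2\sqrt q$.

\subsection{Proof of Theorem~\ref{thm:ram}}\label{pf:ram}

\textbf{Results used.}
Let $p$ be a real-rooted polynomial with roots $\sigma_1,\ldots,\sigma_{N-1}$, and let $w>0$. Write $\mathcal K_p(w)$ for the unique $z>\max_i\sigma_i$ with $\frac1{N-1}\sum_i(z-\sigma_i)^{-1}=w$. Let $\boxplus$ be the symmetric additive convolution of polynomials of degree $N-1$, which preserves real-rootedness.

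Let $\bS$ be a real symmetric $N\times N$ matrix with $\bS\one=s\one$ and characteristic polynomial $(x-s)p(x)$. Let $\bM=\sum_{a=1}^d\bP_a\bS\bP_a^\top$, where the $\bP_a$ are independent uniformly random permutation matrices. Marcus, Spielman, and Srivastava \cite{mss4,mssfree} prove the following three facts.
\begin{enumerate}
\item $\mathbb E\det(x\bI-\bM)=(x-ds)\,(p\boxplus\cdots\boxplus p)(x)$, with $d$ copies of $p$.
\item With positive probability, the second largest eigenvalue $\mu_2(\bM)$ is at most the second largest root of this polynomial.
\item $\mathcal K_{p_1\boxplus p_2}(w)\le\mathcal K_{p_1}(w)+\mathcal K_{p_2}(w)-1/w$ for real-rooted $p_1,p_2$ of degree $N-1$ and all $w>0$.
\end{enumerate}
The root in the second fact is at most the largest root of $p\boxplus\cdots\boxplus p$. Hence, for any $w>0$, there are permutations such that
\begin{equation}\label{eq:mss}
\mu_2(\bM)\le d\,\mathcal K_p(w)-q/w .
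\end{equation}

\textbf{The graph.}
Take $d$ copies of $\mathcal T$, and identify their leaf sets with a single set of $N$ nodes through permutations $\bP_1,\ldots,\bP_d$. The resulting graph $\cG$ is simple, connected, and $d$-regular. The parity of the height is a bipartition. The tree $\mathcal T$ has $(N-2)/(d-2)$ internal nodes, so
\[
n=N+\frac{d(N-2)}{d-2}=\frac{2d(q^h-1)}{d-2}<6q^h .
\]
A path between two roots must contain a leaf, so $D_\cG\ge2h$.

\textbf{Elimination of the internal nodes.}
Let $\bA_0$ be the adjacency matrix of the internal nodes of $\mathcal T$. Let $\bB$ be the adjacency block with rows indexed by internal nodes and columns by leaves. Since $2\sqrt q\,\bI-\bA_0\succ0$, we can define
\[
\bS:=\bB^\top(2\sqrt q\,\bI-\bA_0)^{-1}\bB .
\]
Let $\bA$ be the adjacency matrix of $\cG$. In $2\sqrt q\,\bI-\bA$, the block of internal nodes is positive definite, and its Schur complement is $2\sqrt q\,\bI-\bM$. By additivity of inertia, $\bA$ and $\bM$ have the same number of eigenvalues greater than $2\sqrt q$. The spectrum of $\bA$ is symmetric about $0$. It therefore suffices to choose the permutations so that $\mu_2(\bM)\le2\sqrt q$.

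\textbf{The spectrum of $\bS$.}
Fix $0\le j<h$ and a node $v$ of height $j+1$. Assign numbers $f_u$ with sum zero to its children $u$. Define a function on $\mathcal T$ that equals
\[
f_u\,q^{i/2}\Bigl(1-\frac i{j+1}\Bigr)
\]
at height $i$ in the subtree rooted at $u$, and vanishes elsewhere. Let $f$ and $g$ be its restrictions to the leaves and to the internal nodes. The sequence $e_i=q^{i/2}(1-i/(j+1))$ satisfies $qe_{i-1}+e_{i+1}=2\sqrt q\,e_i$ and $e_{j+1}=0$. Together with $\sum_uf_u=0$, this gives $(2\sqrt q\,\bI-\bA_0)g=\bB f$. Hence
\[
\bS f=\bB^\top g=\frac{j\sqrt q}{j+1}\,f .
\]
As $v$ varies over height $j+1$, these vectors span a subspace of $\one^\perp$ of dimension $N_j-N_{j+1}$. The dimensions sum to $N-1$. We have thus found all eigenvalues on $\one^\perp$, and $\one$ is the remaining eigenvector.

\textbf{Choice of the permutations.}
All roots of $p$ are below $\sqrt q$. Thus $\mathcal K_p(w)=\sqrt q$ for
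\[
w:=\frac1{(N-1)\sqrt q}\sum_{j=0}^{h-1}(j+1)(N_j-N_{j+1})
=\frac1{\sqrt q}\sum_{j=0}^{h-1}\frac{N_j-1}{N-1}
\le\frac1{\sqrt q}\sum_{j\ge0}q^{-j}=\frac{\sqrt q}{q-1}.
\]
By \eqref{eq:mss}, some permutations satisfy $\mu_2(\bM)\le(q+1)\sqrt q-(q-1)\sqrt q=2\sqrt q$. \qed

\subsection{Proof of Theorem~\ref{thm:twosided}}\label{pf:twosided}

We may assume $2\sqrt q/d+\varepsilon<1$. Put $\mu=2\sqrt q/d+\varepsilon/2$, and choose an integer $r$ with $\pi^2/(8r^2)\le\varepsilon/2$. Consider a uniformly random $d$-regular graph on $n_0$ nodes, with $n_0$ even and tending to infinity. With probability tending to one, all nontrivial eigenvalues of its random-walk matrix have modulus at most $\mu$ \cite{friedman}. Its girth exceeds $2r$ with probability bounded away from zero \cite{bollobas}. For large $h$, fix a graph $\mathcal H$ with both properties and $n_0=2d^{2r+1}N$.

At most $2d^{2r+1}$ edges lie within distance less than $2r$ of a given edge. We can therefore greedily select $N$ edges of $\mathcal H$ at pairwise distance at least $2r$. Delete them, and identify their $2N$ endpoints with the leaves of two disjoint copies of $\mathcal T$. The resulting graph $\cG$ is simple and $d$-regular, and has at most $n_0+2N$ nodes. Its two roots are at distance at least $2h$, which gives the diameter bound. Let $\bW=\bA/d$.

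For a node $v$ of $\mathcal H$, let $\delta_v$ be its distance in $\mathcal H$ from the selected endpoints. Put $\delta_v=0$ on the new nodes. Let $\psi_v=\frac\pi2\min\{1,\delta_v/r\}$. Given a vector $f$, set $f'_v=f_v\cos\psi_v$ and $f''_v=f_v\sin\psi_v$. Then $\|f'\|^2+\|f''\|^2=\|f\|^2$, and
\[
\bigl|f^\top\bW f-f'^\top\bW f'-f''^\top\bW f''\bigr|
=\Bigl|\sum_{u,v}\bW_{uv}f_uf_v\bigl(1-\cos(\psi_u-\psi_v)\bigr)\Bigr|\le\frac{\pi^2}{8r^2}\|f\|^2 .
\]
The vector $f'$ is supported on $\{v:\delta_v<r\}$. By the girth and separation conditions, this set induces a forest in $\cG$. Hence $|f'^\top\bW f'|\le\mu\|f'\|^2$.

The vector $f''$ is supported on $\{v:\delta_v>0\}$, where $\cG$ and $\mathcal H$ induce the same graph. Hence $f''^\top\bW f''\ge-\mu\|f''\|^2$ always, and $f''^\top\bW f''\le\mu\|f''\|^2$ whenever $\one^\top f''=0$. The latter is one linear condition on $f$. By the Courant--Fischer theorem, $\lambda_\bW\le\mu+\varepsilon/2<1$. In particular, $\cG$ is connected.

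Now let $\varepsilon\to0$ slowly as $h\to\infty$. Then $D_\cG\ge(2-o(1))\log_qn$, and Theorem~\ref{thm:upper} gives $D_\cG\sim2\log_qn$. Corollary~\ref{cor:regimes}(a) with $c=2/\log q$ gives $\tau^\star(n,D_\cG)\to(1-2\sqrt q/d)^{-1}$. Since $\tau^\star(n,D_\cG)\le\tau_\bW\le(1-2\sqrt q/d-o(1))^{-1}$, the last assertion follows. \qed

\section{Proofs for Section~\ref{sec:analysis}}

\subsection{Proofs of Lemmas~\ref{lem:necessary} and~\ref{lem:sufficient}}\label{pf:reduction}

\textbf{The layer problem.}
Partition the nodes into layers of sizes $m_0,\ldots,m_D$. Let $\bL$ be a symmetric matrix with zero row sums that couples only equal or consecutive layers. Let $c_k$ be the sum of $-\bL_{ij}$ over $i$ in layer $k-1$ and $j$ in layer $k$. Define the positive definite $D\times D$ matrix $\bK$ by
\[
p^\top\bK p=\sum_{k=0}^D\frac{(p_{k+1}-p_k)^2}{m_k},\qquad p_0=p_{D+1}=0 .
\]
Thus $\bK=\bB\diag(1/m_k)\bB^\top$, where $\bB$ maps layer values to their $D$ successive differences. If $x\in\reals^n$ is constant on layers and has differences $e$, then
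\[
x^\top\bL x=\sum_kc_ke_k^2,\qquad\|x-\bJ x\|^2=\min\Bigl\{\sum_km_kz_k^2:\ \bB z=e\Bigr\}=e^\top\bK^{-1}e .
\]
Consider the condition
\begin{equation}\label{eq:sandwich}
(1-\lambda)\|x-\bJ x\|^2\le x^\top\bL x\le(1+\lambda)\|x-\bJ x\|^2\quad\text{for all $x$ constant on layers}.
\end{equation}
Inverting the two quadratic forms shows that it holds if and only if all $c_k$ are positive and $\bR:=\diag(1/c_k)$ satisfies
\begin{equation}\label{eq:KR}
(1-\lambda)\bR\preceq\bK\preceq(1+\lambda)\bR .
\end{equation}
Write $\bK=\bR_0-\bE$, where $\bR_0=\diag(1/m_{k-1}+1/m_k)$ and $(\bE p)_k=p_{k-1}/m_{k-1}+p_{k+1}/m_k$. Conjugation by $\diag((-1)^k)$ fixes diagonal matrices and changes $\bE$ to $-\bE$.

\textbf{Proof of Lemma~\ref{lem:necessary}.}
Replacing $\bW$ by $(\bW+\bW^\top)/2$ preserves the hypotheses, so assume that $\bW$ is symmetric. Take the distance layers from an endpoint of a diametral path, and put $\bL=\bI-\bW$. Then \eqref{eq:sandwich} holds. By \eqref{eq:KR} and its conjugate,
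\[
(1-\lambda)(\bR_0+\bE)\preceq(1-\lambda^2)\bR\preceq(1+\lambda)(\bR_0-\bE),
\]
so $\bE\preceq\lambda\bR_0$. The Perron--Frobenius theorem gives a positive vector $p$ with $\bE p=(\cos\omega)\bR_0p$, where $\phi\le\omega\le\pi/2$. When $D=1$, take $p=1$ and $\omega=\pi/2$.

For $1\le k\le D$, the $k$-th eigenvalue equation says that a single number $y_k$ satisfies both
\[
\cos\omega-m_ky_k\sin\omega=\frac{p_{k+1}}{p_k}
\qquad\text{and}\qquad
\cos\omega+m_{k-1}y_k\sin\omega=\frac{p_{k-1}}{p_k}.
\]
Put $y_0=-\infty$ and $y_{D+1}=\infty$. Fix $k$, and let $\alpha=\arctan(m_ky_k)$ and $\beta=\arctan(m_ky_{k+1})$. If $0<k<D$, then
\[
\frac{\cos(\alpha+\omega)}{\cos\alpha}=\frac{p_{k+1}}{p_k},\qquad\frac{\cos(\beta-\omega)}{\cos\beta}=\frac{p_k}{p_{k+1}} .
\]
The first identity gives $\alpha+\omega<\pi/2$. The left side of the second is strictly increasing in $\beta\in(-\pi/2,\pi/2)$, and it takes the required value at $\alpha+\omega$. Hence $\beta-\alpha=\omega$. The same conclusion follows for $k=0$ from $\cos(\beta-\omega)=0$, and for $k=D$ from $\cos(\alpha+\omega)=0$.

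Thus the $y_k$ increase, and $(y_k,y_{k+1})$ with mass $m_k$ has angle $\omega\ge\phi$. Shrinking these intervals gives the packing. \qed

\textbf{Proof of Lemma~\ref{lem:sufficient}.}
Define $\bR$ from \eqref{eq:cond}. Since $(1-\lambda)/t=\sin\phi$,
\[
p^\top\bigl(\bK-(1-\lambda)\bR\bigr)p=\sum_{k=0}^D\frac{(\cos\phi-m_ka_k\sin\phi)p_k^2-2p_kp_{k+1}+(\cos\phi+m_kb_k\sin\phi)p_{k+1}^2}{m_k},
\]
where terms containing $p_0$ or $p_{D+1}$ are omitted. Put $\alpha=\arctan(m_ka_k)$ and $\beta=\arctan(m_kb_k)=\alpha+\phi$. The two coefficients in the $k$-th numerator are $\cos\beta/\cos\alpha$ and $\cos\alpha/\cos\beta$. Each interior numerator is therefore a square, and the two end numerators are nonnegative. Hence $\bR_0-\bE\succeq(1-\lambda)\bR$. Conjugating and using $\bR_0\preceq\bR$ gives
\[
\bK=2\bR_0-(\bR_0+\bE)\preceq2\bR-(1-\lambda)\bR=(1+\lambda)\bR .
\]
This proves \eqref{eq:KR}.

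Create layers of sizes $m_k$. Join each node of layer $k-1$ to each node of layer $k$ with weight $c_k/(m_{k-1}m_k)$. Put $d_k=(c_k+c_{k+1})/m_k$. If $d_k<1$, also join all pairs within layer $k$ with weight $(1-d_k)/m_k$. Since $D\ge2$, the graph has diameter $D$.

Vectors that are constant on layers form an invariant subspace of the Laplacian $\bL$, and \eqref{eq:sandwich} controls the spectrum there. The orthogonal complement is spanned by vectors that are supported on one layer and sum to zero. For layer $k$, these have eigenvalue $\max\{1,d_k\}$. Applying \eqref{eq:sandwich} to the indicator of that layer gives $d_k\le1+\lambda$, which proves the spectral claim. If the packing is stochastic, then $d_k\le1$, and the diagonal entries of $\bI-\bL$ equal $(1-d_k)/m_k\ge0$. \qed

\subsection{Proof of Lemma~\ref{lem:profile}}\label{pf:profile}

(i) Let $Q_j=(1+j^2y^2)(1+(j+1)^2y^2)$. Direct calculation gives
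\begin{equation}\label{eq:diff}
h_{j+1}-h_j=\frac{1-j(j+1)y^2}{Q_j},\qquad(j+1)h_{j+1}-jh_j=\frac{2j+1}{Q_j}.
\end{equation}
The increment of $(1-\kappa j)h_j$ from $j$ to $j+1$ thus has the sign of $1-(2j+1)\kappa-j(j+1)y^2$. This is positive exactly when $j<\rho(y)$. So the maximum is attained at $\rho(y)$, and it is at least $(1-\kappa)h_1>0$.

(ii) The sign at $j=\rho$ gives $1\le3\rho\kappa+2\rho^2y^2$, which is impossible if $3\rho(\kappa+|y|)<1$. If $\rho\ge2$, the sign at $j=\rho-1$ gives $(2\rho-1)\kappa<1$ and $(\rho-1)|y|<1$. This proves the bounds on $\rho$. Since $\rho h_\rho=(\rho^{-2}+y^2)^{-1}$, they imply
\[
\frac1{10(\kappa+|y|)^2}\le\rho h_\rho\le\frac1{\kappa^2+y^2}.
\]
Integration gives the bounds on $\kappa V(\kappa)$.

(iii) With $a=\kappa\rho$ and $b=\rho|y|$, the first bound follows from
\[
1+b^2-2(a+b)(1-a)=(1-a-b)^2+a^2\ge0 .
\]
For $|y|\ge1$ we have $\rho=1$, so $g_\kappa\le(1+y^2)^{-1}$. For $0<|y|\le1$, use (i) with $j=\lfloor1/|y|\rfloor$. For this $j$ we have $h_j\ge j/2\ge\frac1{2|y|}-\frac12$ and $jh_j\le\frac1{2y^2}$.

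(iv) Locally, $V$ and $\ell$ are finite sums of continuous functions, and both equal $\pi$ at $\kappa=1/3$. As $\kappa$ decreases, no $s_j$ decreases and $s_1$ strictly increases. By \eqref{eq:dual} and \eqref{eq:diff}, $V$ strictly increases, and by (ii) it tends to infinity. Integrating (iii), with the lower bound used on $\kappa\le|y|\le1$, gives
\begin{equation}\label{eq:intg}
\log(1/\kappa)-2\le\int_\reals g_\kappa\le\log(1+1/\kappa)+\pi/2 .
\end{equation}
Together with (ii) and \eqref{eq:dual}, this shows $\Lambda(V)=\log V+O(1)$.

Finally, apply (i) to the profile of any other parameter and integrate. This gives $\Lambda(V')\le\int g_\kappa+\kappa V'$ for all $V'\ge\pi$, with equality at $V'=V(\kappa)$. Since $\int g_\kappa>0$, the ratio $\Lambda(V)/V$ is strictly decreasing. \qed

\subsection{Proof of Lemma~\ref{lem:count}}\label{pf:count}

By Lemma~\ref{lem:profile}(i), each interval $I$ of mass $m$ satisfies
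\begin{equation}\label{eq:cal}
(1-\kappa m)\phi\le\int_Ig_\kappa .
\end{equation}
Summing gives $N\phi\le\int_\reals g_\kappa+\kappa n\phi$. If $n\phi\ge3$, take $\kappa=1/(n\phi)$ and use \eqref{eq:intg} to obtain the first claim. If $n\phi<3$, that claim follows from $N\le n$. From now on let $n\phi\ge\pi$, and choose $\kappa$ with $V(\kappa)=n\phi$. Then \eqref{eq:dual} gives $N\phi\le\Lambda(n\phi)$.

For the last claim, put $\sigma=\sin\phi$ and $Z=\{y:\kappa/\sigma\le|y|\le\sigma\}$, which may be empty. Let $N_1$ count the intervals contained in $Z$, and $N_2$ those disjoint from $Z$. Then $N\le N_1+N_2+4$.

Consider an interval $(a,b)\subseteq Z$, with $a>0$ by symmetry. With $\alpha=\arctan(ma)$ and $\beta=\alpha+\phi$,
\[
\frac ba=\frac{\tan\beta}{\tan\alpha}=\frac{\sin(\alpha+\beta)+\sin\phi}{\sin(\alpha+\beta)-\sin\phi}\ge e^{2\theta}.
\]
By Lemma~\ref{lem:profile}(iii),
\[
N_1\theta\le\int_Z\frac{dy}{2|y|}\le\int_Zg_\kappa+2\sigma\le\int_Zg_\kappa+2\theta .
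\]

Next, \eqref{eq:cal} gives $N_2\phi\le F:=\int_{\reals\setminus Z}g_\kappa+\kappa n\phi$. By Lemma~\ref{lem:profile}(ii) and (iii),
\[
F\le\log(1+1/\sigma)+\log(1/\sigma)+3\pi/2\le5.5+2\log(1/\sigma).
\]
Since $\phi\le\pi\sigma/2$ and $\sigma\log(1/\sigma)\le1/e$, we get $\phi F/2\le5$. Also $1/\theta\ge\cot\phi\ge(\cos\phi)/\phi\ge1/\phi-\phi/2$. Hence $N_2\le F/\theta+5$. Adding the three counts and using \eqref{eq:dual} gives $N\le\Lambda(n\phi)/\theta+11$. \qed

\subsection{Proof of Lemma~\ref{lem:build}}\label{pf:build}

Choose $\kappa$ with $V(\kappa)=n\phi$, and write $\nu(u,v)=\int_u^vh_\rho$. Then $\nu(0,\infty)=\Lambda(n\phi)/2$. We place intervals in $(0,\infty)$, reflect them, and add a central interval. We use two procedures to fill a range $(u,v)$, both working from right to left.

\textbf{Step 1: geometric filling.}
Put $m_0=\lceil e^\theta/v\rceil$ and $m_{k+1}=\lceil e^{2\theta}m_k\rceil$. The intervals $(e^{-\theta}/m_k,e^\theta/m_k)$ with masses $m_k$ are disjoint. Each has angle $\arctan(\sinh\theta)=\phi$. Let $N$ be the first index with $m_N>e^{-\theta}/u$, and keep the intervals with $k<N$. They lie in $(u,v)$.

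The quantity $m_k+(e^{2\theta}-1)^{-1}$ grows by a factor of at most $e^{2\theta}$ per step, while $m_k$ grows by a factor of at least $e^{2\theta}$. Hence
\begin{equation}\label{eq:geo}
\frac{e^{-\theta}}u<e^{2N\theta}\Bigl(\frac{e^\theta}v+1+\frac1{2\theta}\Bigr),
\qquad
\sum_{k<N}m_k\le\frac1{2u\sinh\theta}\le\frac1{2u\phi}.
\end{equation}
Since $1/t\ge e^{-\theta}$, the conductance $c$ between intervals $k$ and $k+1$ satisfies
\begin{equation}\label{eq:geocond}
\frac1c\ge\frac1{m_k}+\frac1{m_{k+1}}+e^{-\theta}\Bigl(\frac{e^{-\theta}}{m_k}-\frac{e^\theta}{m_{k+1}}\Bigr)=\frac{1+e^{-2\theta}}{m_k}.
\end{equation}
As $m_{k-1}\le e^{-2\theta}m_k$, the two such conductances at interval $k$ sum to at most $m_k$.

\textbf{Step 2: the case $\phi>1/80$.}
Apply Step 1 with $v=e^\theta$ and $u=164/n$, and give the central interval mass $\lceil2/u\rceil$. It lies in $(-u,u)$. The total mass is at most $82/u+1\le n$.

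If $N\ge1$, the conductance $c$ between interval $k=N-1$ and the central interval has $1/c=(1+e^{-\theta}/t)/m_k$. It thus obeys the final bound in \eqref{eq:geocond}, and it is at most $1/u$. So the packing is stochastic. Since $\theta>1/80$, \eqref{eq:geo} and Lemma~\ref{lem:profile}(iv) give $2N\ge(\log n)/\theta-C\ge\Psi(n,\lambda)-C$. This proves both claims in this case. From now on assume $\phi\le1/80$.

\textbf{Step 3: greedy filling.}
Fix $\varsigma\in\{0,1\}$. The choice $\varsigma=1$ inserts gaps that will make the packing stochastic. Let $0<u<v\le\infty$. Start from $y_0=v$, with $\rho(\infty)=1$, and put
\[
m_k=\rho(y_k),\qquad\gamma_0=0,\qquad\gamma_k=\varsigma t\Bigl(\frac1{m_{k-1}}-\frac1{m_k}\Bigr)\quad(k\ge1).
\]
If some $y_{k+1}\ge u$ gives the interval $(y_{k+1},y_k-\gamma_k)$ with mass $m_k$ the angle $\phi$, keep this interval and continue. Otherwise stop, and put $N=k$, $y_{N+1}=u$, and $m_{N+1}=\rho(u)$. The masses are nondecreasing.

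On interval $k$ we have $m_k\le\rho$, and $jh_j$ increases with $j$. Therefore
\begin{equation}\label{eq:mass}
\phi\sum_{k<N}m_k\le\int_u^v\rho h_\rho .
\end{equation}
When $\varsigma=1$, the conductance between two consecutive intervals is half the smaller mass.

We claim that, for $0\le k\le N$,
\begin{equation}\label{eq:step}
s_{m_k}-y_{k+1}\le3\phi/m_k\qquad\text{and}\qquad m_{k+1}\le2m_k .
\end{equation}
Write $m=m_k$. The second inequality at the preceding index gives $\gamma_k\le\phi/m$, and this is trivial for $k=0$. We have $s_m\le y_k$, and $h_m\ge m/2$ on $(0,s_m)$. Hence $s_m-y_{k+1}\le\gamma_k+2\phi/m$, which is the first inequality. Suppose that $m_{k+1}>2m$. Then $0<y_{k+1}<s_{2m}$, so $\kappa<1/(4m+1)$. This gives $s_m^2\ge1/(5m^2)$. Since $s_{2m}^2\le s_m^2/3$, we get $s_m-s_{2m}>1/(6m)$, contradicting the first inequality. The claim follows by induction.

We now count the intervals. Telescoping $h_\rho-h_{m_k}$ on each $(y_{k+1},y_k)$ gives
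\begin{equation}\label{eq:tele}
\nu(u,v)=\sum_{k=0}^N\int_{y_{k+1}}^{y_k}h_{m_k}+\sum_{k=0}^N\ \sum_{j=m_k}^{m_{k+1}-1}\int_{y_{k+1}}^{s_j}(h_{j+1}-h_j).
\end{equation}
Let $H=\sum_{\rho(v)\le j<\rho(u)}1/j$. The $k$-th term of the first sum is at most $\phi+m_k\gamma_k$. For $k\ge1$, \eqref{eq:step} gives
\[
m_k\gamma_k\le\varsigma\phi\,\frac{m_k-m_{k-1}}{m_{k-1}}\le2\varsigma\phi\sum_{j=m_{k-1}}^{m_k-1}\frac1j .
\]
So the first sum is at most $\phi(N+1+2\varsigma H)$.

In the second sum, the range of integration has length at most $6\phi/j$ by \eqref{eq:step}. On that range, \eqref{eq:diff} and $(j+1)s_j\le2$ give
\[
h_{j+1}-h_j\le(2j+1)\kappa+j(j+1)(s_j^2-y^2)\le3j\kappa+24\phi .
\]
The term with index $j$ is thus at most $18\kappa\phi+144\phi^2/j$. Each $j$ occurs at most once, and $j\le1/\kappa$. Using $\phi\le\theta$, we conclude from \eqref{eq:tele} that
\begin{equation}\label{eq:greedy}
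N\ge\frac{\nu(u,v)}\theta-19-(144\phi+2\varsigma)H,\qquad H\le1+\log\frac{\rho(u)}{\rho(v)} .
\end{equation}

\textbf{Step 4: assembly.}
Put $\eta=80\phi\le1$. If $2\kappa\ge\phi^3$, fill $(\eta\kappa,\infty)$ greedily. Otherwise use the three ranges
\[
(\eta\kappa,\ \kappa/\phi),\qquad\bigl((1+\eta)\kappa/\phi,\ \phi^2\bigr),\qquad\bigl((1+\eta)\phi^2,\ \infty\bigr).
\]
Fill the middle range geometrically and the other two greedily. Reflect, and add the central interval of mass $\lceil1/\kappa\rceil$, which lies in $(-\eta\kappa,\eta\kappa)$.

\emph{Total mass.} Lemma~\ref{lem:profile}(ii) gives $\int_{|y|<\eta\kappa}\rho h_\rho\ge2\eta\kappa/(40\kappa^2)=4\phi/\kappa$. By \eqref{eq:mass}, the greedy intervals on both sides have total mass at most $n-4/\kappa$. By \eqref{eq:geo}, the geometric intervals have total mass at most $1/\kappa$. The central mass is at most $2/\kappa$. So the total is at most $n$.

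\emph{Number of intervals.} Since $h_\rho\le\min\{1/\kappa,1/(2y)\}$, the integral of $h_\rho$ over the part of $(0,\infty)$ outside the chosen ranges is at most $2\eta\le160\theta$. In the geometric range $v=\phi^2$, so $e^\theta+v(1+\frac1{2\theta})\le e^\theta+\theta\le e^{2\theta}$. There \eqref{eq:geo} gives
\[
N\ge\frac{\log(v/u)}{2\theta}-\frac32\ge\frac{\nu(u,v)}\theta-\frac32 .
\]
In each greedy range, Lemma~\ref{lem:profile}(ii) gives $\rho(u)/\rho(v)\le\min\{2\phi^{-3},1/\kappa\}$, and also $1/\kappa\le5n\phi$. In particular, $\phi H\le C$. Summing over the ranges on both sides and using \eqref{eq:greedy}, we obtain at least
\[
\Psi(n,\lambda)-C-C\varsigma\log\bigl(2+\min\{1/\phi,n\phi\}\bigr)
\]
intervals. With $\varsigma=0$, this proves the first claim.

\emph{Stochasticity for $\varsigma=1$.} An interval with left endpoint $a>0$ has mass at least $1/(6(\kappa+a))$. For greedy intervals this follows from \eqref{eq:step} and Lemma~\ref{lem:profile}(ii). For geometric intervals the mass is $e^{-\theta}/a$.

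Call two consecutive intervals a \emph{junction} if they come from different ranges or if one of them is central. By symmetry, suppose that the right-hand one has left endpoint $a>0$. Both masses are then at least $1/(6(\kappa+a))$. Between different ranges we have $a\ge\kappa$, and the gap is at least $\eta a/2$. Hence $1/c\ge40a\ge20(\kappa+a)$. Next to the central interval we have $a\ge\eta\kappa$, so $1/c\ge a/\phi\ge40(\kappa+a)$. A junction conductance is therefore at most one third of each adjacent mass.

Every other conductance is at most two thirds of each adjacent mass, by Step 3 or by \eqref{eq:geocond} with $e^{2\theta}\le2$. Thus the stochasticity condition holds at every interval that belongs to a junction. At all other intervals it was established in Steps 1 and 3. This proves the second claim. \qed

\end{document}
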